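# Sharp growth of the stability constant in optimal control of the bidomain system

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the three-dimensional bidomain system started at rest, we determine how the Lipschitz constant $L(R)$ of the control-to-state mapping depends on the bound $R$ for the extracellular stimulus. For measurable conductivities and stimuli bounded in $L^\infty(0,T;(W^{1,2})^*)$, the order of $\log L(R)$ is $R^{4/5}$ for the Rogers-McCulloch model and $R^4$ for the linearized Aliev-Panfilov model. For pointwise bounded stimuli and smooth data with parallel conormals, the orders are $R^{1/3}$ and $R^{2/3}$ if the conductivity tensors are pointwise proportional on the control region. Otherwise they are $(R\log R)^{1/3}$ and $(R\log R)^{2/3}$.

## 1. Introduction.

This work concerns the stability estimate on which the optimality conditions of [Kunisch/Wagner 13] rest. Let $\Omega\subset\mathbb R^3$ be a bounded domain, $T>0$ and $\Omega_T=\Omega\times(0,T)$. The bidomain system for the transmembrane potential $\Phi$, the extracellular potential $\Phi_e$ and the gating variable $W$ reads

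$$\partial_t\Phi+I_{ion}(\Phi,W)-\operatorname{div}\big(M_i\nabla(\Phi+\Phi_e)\big)=0,\tag{1.1}$$

$$-\operatorname{div}\big(M_i\nabla\Phi+M\nabla\Phi_e\big)=I,\qquad M=M_i+M_e,\tag{1.2}$$

$$\partial_tW+G(\Phi,W)=0,\qquad \Phi(0)=\Phi_0,\quad W(0)=W_0,\tag{1.3}$$

with no-flux boundary conditions. The extracellular stimulus $I$ acts on an open set $\Omega_{con}\subseteq\Omega$. Kunisch and Wagner study, for $\mu>0$, the problem

$$(\mathrm P)\qquad F(I)=\int_{\Omega_T}\Big(r(x,t,\Phi,\Phi_e,W)+\frac\mu2I^2\Big)\,dx\,dt\longrightarrow\inf,\qquad I\in\mathcal C.\tag{1.4}$$

Here $\mathcal C$ consists of the functions $QJ$ with $|J|\le R$ and $J=0$ outside $\Omega_{con}$, and $Q$ subtracts on $\Omega_{con}$ the mean value over $\Omega_{con}$.

They motivate the bound $R$ partly by their Lipschitz estimate for the state, whose constant may depend on $R$ in an unspecified way. We ask how far this estimate can be improved. Let $L(R)$ be its best constant. For the FitzHugh-Nagumo model, $L(R)$ is bounded. Our main result (Theorems 3.1 and 4.1) treats their other two ionic models. For $\Phi_0=W_0=0$ and large $R$,

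$$c\,\Gamma(R)\le\log L(R)\le C\,\Gamma(R),\tag{1.5}$$

where the rate $\Gamma(R)$ is given by the following table.

| Case | Norm bounded by $R$, uniformly in $t$ | Data | Rogers-McCulloch | Linearized Aliev-Panfilov |
|---|---|---|---|---|
| (A) | $(W^{1,2})^*$ | Lipschitz domain, measurable conductivities | $R^{4/5}$ | $R^4$ |
| (B) | $L^p$, $2\le p<\infty$ | smooth | $R^{2p/(6p-3)}$ | $R^{2p/(3p-3)}$ |
| (C) | $L^\infty$ | smooth, equal anisotropy on $\Omega_{con}$ | $R^{1/3}$ | $R^{2/3}$ |
| (D) | $L^\infty$ | smooth, not of type (C) | $(R\log R)^{1/3}$ | $(R\log R)^{2/3}$ |

"Smooth" refers to Assumptions 2.2, which include a condition on the conormals. *Equal anisotropy on $\Omega_{con}$* means that $M_e(x)$ is a scalar multiple of $M_i(x)$ for every $x\in\Omega_{con}$. Case (A) is the setting of the estimate of Kunisch and Wagner. Cases (C) and (D) cover their control set $\mathcal C$.

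The lower bounds hold for every $T$ and every control region, and they also apply to Hölder estimates. In Cases (C) and (D), we deduce two facts about (P) (Theorem 5.1). The adjoint state at a feasible point can have size $e^{c\Gamma(R)}$, and a quadratic tracking problem can have condition number $e^{c\Gamma(R)}$ at its unique global minimizer.

The examples use a rapidly oscillating stimulus which drives $W$ to large negative values in a small ball and then returns $\Phi$ to zero there. The term $\Phi W$ in the ionic current makes the resulting state unstable. The exponent $4/5$ is reached by an additional asymmetric oscillation in space. The logarithm in Case (D) comes from profiles whose level sets are adapted to the mismatch between $M_i$ and $M_e$.

These results concern the mathematical models, since the potentials in the examples leave the physiological range. For pointwise bounds combined with merely measurable conductivities, we obtain only the upper bound of Case (A).

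In the literature, the closest results are the stability estimate in [Kunisch/Wagner 13], Theorem 2.4, and its corrected and extended form in [Kunisch/Wagner 14], Theorem 1.2. Neither states a growth rate, and we know of no earlier lower bound. Averaging of high-frequency stimuli has been used for the FitzHugh-Nagumo system, see [Cerpa et al. 23]. The polarization of tissue away from the electrode under unequal anisotropy is known from [Sepulveda/Roth/Wikswo 89]. Compactly supported trajectories, from which the control is read off, appear in [Coron/Guerrero/Rosier 10]. The Dirichlet quotient used in our instability proof is a classical tool, cf. [Bardos/Tartar 73].

Section 2 fixes the setting. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 contains the consequences for (P).

**Notations.** We write $V=W^{1,2}(\Omega)$, $\|\cdot\|_p$ for spatial $L^p$-norms and $\|\cdot\|=\|\cdot\|_2$. The ball of radius $s$ about $x_0$ is $B_s(x_0)$, and $B_s=B_s(0)$. The positive constants $c$, $C$ and those within $O(\cdot)$ may depend on all fixed data, including $T$, $p$ and $\mu$. They never depend on $R$ or on the parameters $n$, $\delta$ introduced below.

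## 2. Weak solutions and the stability constant.

### a) Assumptions and ionic models.

**Assumptions 2.1. (Basic data)** *$\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, and $\Omega_{con}\subseteq\Omega$ is open and nonempty. The matrix functions $M_i$, $M_e$ are symmetric, measurable, bounded and uniformly positive definite. Further, $\Phi_0,W_0\in L^2(\Omega)$.*

**Assumptions 2.2. (Smooth data)** *In addition, $\partial\Omega$ is of class $C^\infty$, $M_i,M_e\in C^\infty(\overline\Omega)$, and the conormals $M_i\mathfrak n$, $M_e\mathfrak n$ are parallel on $\partial\Omega$.*

Assumptions 2.1 are always in force. Assumptions 2.2 are imposed in Cases (B)–(D) only. The conormal condition holds for the usual axisymmetric tensors with fibers tangent to $\partial\Omega$, cf. [Giga/Kajiwara 16].

With $0<a<1$ and $b,\kappa,\varepsilon>0$, the models of [Kunisch/Wagner 13] are the following.

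| Model | $I_{ion}(\varphi,w)$ | $G(\varphi,w)$ |
|---|---|---|
| FitzHugh-Nagumo ($b=1$) | $\varphi(\varphi-a)(\varphi-1)+w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| Rogers-McCulloch ($\nu=1$) | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| Linearized Aliev-Panfilov ($\nu=2$) | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa((a+1)\varphi-\varphi^2)$ |

We refer to the last two models by the degree $\nu$ of $G$. In all three cases, Young's inequality gives

$$I_{ion}(\varphi,w)\,\varphi+G(\varphi,w)\,w\ge\tfrac b2\varphi^4-C(1+w^2).\tag{2.1}$$

### b) The reduced system.

For $f\in V^*$ and $y\in V$, let $\mathcal Nf,\mathcal Ey\in V$ be the functions of mean zero with

$$\int_\Omega\nabla\psi^{\mathrm T}M\nabla\mathcal Nf=\langle f,\psi\rangle,\qquad\int_\Omega\nabla\psi^{\mathrm T}M\nabla\mathcal Ey=-\int_\Omega\nabla\psi^{\mathrm T}M_i\nabla y$$

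for all $\psi\in V$ of mean zero. For arbitrary $\psi\in V$, define

$$A(y,\psi)=\int_\Omega\nabla\psi^{\mathrm T}M_i\nabla(y+\mathcal Ey),\qquad\langle\mathcal Tf,\psi\rangle=\int_\Omega\nabla\psi^{\mathrm T}M_i\nabla\mathcal Nf=-\langle f,\mathcal E\psi\rangle.\tag{2.2}$$

The bidomain form $A$ is symmetric. The number $A(y,y)$ is the $M_i$-energy of $y+\mathcal Ey$ plus the $M_e$-energy of $\mathcal Ey$, so $c\|\nabla y\|^2\le A(y,y)\le C\|\nabla y\|^2$. We denote by $\mathcal A$ the associated operator, which is self-adjoint in $L^2(\Omega)$.

Let $I\in L^2(0,T;V^*)$ satisfy $\langle I(t),1\rangle=0$. The weak form of (1.1)–(1.2) is then

$$\partial_t\Phi+\mathcal A\Phi+I_{ion}(\Phi,W)=-\mathcal TI,\qquad\Phi_e=\mathcal E\Phi+\mathcal NI.\tag{2.3}$$

A *weak solution* satisfies (2.3) and (1.3) with

$$\Phi\in C([0,T];L^2)\cap L^2(0,T;V)\cap L^4(\Omega_T),\qquad W\in C([0,T];L^2).$$

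For every such $I$ and each of the three models, a weak solution exists by [Bourgault/Coudière/Pierre 09], Theorem 30. Uniqueness follows from (3.1) and Lemma 3.2 below. Since $\partial_t\Phi\in L^2(0,T;V^*)+L^{4/3}(\Omega_T)$ and $\partial_tW\in L^2(\Omega_T)$, the usual energy identities hold, also with smooth spatial weights.

### c) The stability constant.

Let $\|\cdot\|_{\mathcal U}$ be the norm of $L^\infty(0,T;V^*)$ in Case (A), of $L^\infty(0,T;L^p)$ in Case (B), and of $L^\infty(\Omega_T)$ in Cases (C) and (D). Let $\mathcal U(R)$ be the set of stimuli which vanish outside $\Omega_{con}$ and satisfy $\langle I(t),1\rangle=0$ and $\|I\|_{\mathcal U}\le R$. In Cases (C) and (D), we have $\mathcal U(R)\subseteq\mathcal C\subseteq\mathcal U(2R)$. Hence $\mathcal C$ and $\mathcal U(R)$ lead to the same rates.

**Definition 2.3. (Stability constant)** *$L(R)$ is the smallest number such that the weak solutions for any $I',I''\in\mathcal U(R)$ satisfy*

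$$\begin{aligned}&\|\Phi'-\Phi''\|_{C([0,T];L^2)\cap L^2(0,T;V)}+\|\Phi_e'-\Phi_e''\|_{L^2(0,T;V)}\\&\qquad+\|W'-W''\|_{W^{1,2}(0,T;L^2)}\le L(R)\,\|I'-I''\|_{L^2(0,T;V^*)}.\end{aligned}\tag{2.4}$$

## 3. Upper bounds.

### a) Statement of the theorem.

**Theorem 3.1. (Upper bounds for the stability constant)** *Impose Assumptions 2.1, and in Cases (B)–(D) also Assumptions 2.2. For the FitzHugh-Nagumo model, $L(R)\le C$. For $\nu\in\{1,2\}$ and all sufficiently large $R$, we have $L(R)\le e^{C\Gamma(R)}$.*

### b) Auxiliary estimates.

The Hölder, Gagliardo-Nirenberg and Young inequalities give, for $q\in\{2,3,4\}$ and $\eta>0$,

$$\int_\Omega|w|\psi^2\le C\|w\|_q\|\psi\|^{2-3/q}\|\psi\|_V^{3/q}\le\eta\|\psi\|_V^2+C_\eta\|w\|_q^{2q/(2q-3)}\|\psi\|^2.\tag{3.1}$$

**Lemma 3.2.** *Let $\nu\in\{1,2\}$, and consider two weak solutions with the same initial values. Assume that, for some $\Lambda\ge0$,*

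$$\int_\Omega|W'(t)|\,\psi^2\le\tfrac12A(\psi,\psi)+\Lambda\|\psi\|^2\qquad\forall\,\psi\in V,\ t\in[0,T].\tag{3.2}$$

*Then they satisfy (2.4) with the constant $Ce^{T\Lambda}$. For the FitzHugh-Nagumo model, (2.4) holds with a constant $C$ and without hypothesis (3.2).*

**Proof.** Put $y=\Phi'-\Phi''$, $z=W'-W''$ and $m=|\Phi'|+|\Phi''|$. We have $(\Phi'^3-\Phi''^3)y\ge m^2y^2/4$ and $\Phi'W'-\Phi''W''=W'y+\Phi''z$. Thus the differences $\Delta I_{ion}$, $\Delta G$ of the nonlinearities obey

$$\begin{aligned}y\,\Delta I_{ion}+z\,\Delta G&\ge\tfrac b4m^2y^2+W'y^2-C(1+m)|y|(|y|+|z|)\\&\ge\tfrac b8m^2y^2+W'y^2-C(y^2+z^2).\end{aligned}$$

For the FitzHugh-Nagumo model, the term $W'y^2$ is absent, and we set $\Lambda=0$. Testing with $(y,z)$ gives

$$\tfrac12\tfrac d{dt}\big(\|y\|^2+\|z\|^2\big)+\tfrac14A(y,y)+\tfrac b8\|my\|^2\le(\Lambda+C)\big(\|y\|^2+\|z\|^2\big)+C\|I'-I''\|_{V^*}^2.$$

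The claim follows from Gronwall's inequality, the formula for $\Phi_e$ in (2.3), and $|\partial_tz|\le C(|z|+(1+m)|y|)$. ∎

For smooth data, we use two standard facts about the Neumann problem. First, $\mathcal N:L^p(\Omega)\to W^{2,p}(\Omega)$ is bounded for $2\le p<\infty$ [Agmon/Douglis/Nirenberg 59]. Second, the kernel $N$ of $\mathcal N$ satisfies

$$|\partial_x^\alpha\partial_{x'}^\beta N(x,x')|\le C_{\alpha\beta}|x-x'|^{-1-|\alpha|-|\beta|}.\tag{3.3}$$

For $\alpha=\beta=0$, this follows from the Gaussian bound for the Neumann heat kernel ([Davies 89], Theorem 3.2.9) and the spectral gap. Rescaled interior and boundary Schauder estimates, applied in each variable, give the derivatives.

**Lemma 3.3.** *Impose Assumptions 2.2. Let $x_0\in\overline\Omega$, $0<\ell\le1/2$ and $D_s=\Omega\cap B_s(x_0)$.*

*1) For $I\in\mathcal U(R)$ and almost all $t$, the quantity $\ell^{-3/2}\|\mathcal TI(t)\|_{L^2(D_{2\ell})}$ is at most $CR\ell^{-3/p}$ in Case (B), $CR$ in Case (C), and $CR\log(1/\ell)$ in Case (D).*

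*2) If $y\in V$ and $\bar e$ is the mean of $\mathcal Ey$ over $D_{2\ell}$, then*

$$\|\mathcal Ey-\bar e\|_{L^2(D_{2\ell})}\le C\sum_{j\ge0}2^{-5j/2}\|y\|_{L^2(D_{2^j\ell})}.$$

**Proof.** Since the conormals are parallel, $\mathcal Nf$ also satisfies the no-flux condition for $M_i$. Hence $\mathcal Tf=-\operatorname{div}(M_i\nabla\mathcal Nf)$ without a boundary term, and $\mathcal T$ is bounded on $L^p$ for $2\le p<\infty$. By (3.3), its kernel off the diagonal is $O(|x-x'|^{-3})$, and the $x'$-gradient of this kernel is $O(|x-x'|^{-4})$.

1) Case (B) follows from Hölder's inequality. In Case (D), use $L^2$-boundedness for the part of $I$ in $D_{4\ell}$ and the kernel bound for the rest.

In Case (C), let $\vartheta=\operatorname{tr}M_i/\operatorname{tr}M$, $Z=M_i-\vartheta M$ and $u=\mathcal NI$. Then

$$\mathcal TI=\vartheta I-\operatorname{tr}(Z\nabla^2u)+O(|\nabla u|),\qquad|Z(x)|\le C\operatorname{dist}(x,\Omega_{con}).$$

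By (3.3), both $|\nabla u(x)|$ and $|Z(x)||\nabla^2u(x)|$ are bounded by $CR\int_{\Omega_{con}}|x-x'|^{-2}dx'\le CR$.

2) Let $f$ vanish outside $D_{2\ell}$, with mean zero and $\|f\|=1$. Then $\|\mathcal Tf\|\le C$, and $|\mathcal Tf(x)|\le C\ell^{5/2}|x-x_0|^{-4}$ for $|x-x_0|\ge C\ell$. Insert these bounds into $\int f\,\mathcal Ey=-\int y\,\mathcal Tf$, decompose into dyadic annuli, and take the supremum over $f$. ∎

### c) Proof of the upper bounds.

**Proof of Theorem 3.1.** By Lemma 3.2, it suffices to prove (3.2) with $\Lambda\le C\Gamma(R)$ for the solution belonging to any $I\in\mathcal U(R)$. Write $W=e^{-\varepsilon t}W_0+\widetilde W$. The first summand is covered by (3.1) with $q=2$. For the second, (1.3) yields

$$|\widetilde W(x,t)|\le C\int_0^T\big(1+|\Phi(x,\tau)|^\nu\big)\,d\tau.\tag{3.4}$$

**• Step 1.** *Case (A).* Testing with $(\Phi,W)$ and using (2.1), we obtain

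$$\|\Phi\|^2_{L^2(0,T;V)}+\|\Phi\|^4_{L^4(\Omega_T)}\le CR^2.$$

If $\nu=1$, then $\|\widetilde W(t)\|_4\le CR^{1/2}$, and (3.1) gives $\Lambda\le CR^{4/5}$. If $\nu=2$, then $\|\widetilde W(t)\|_3\le CR^2$ because $V\subset L^6(\Omega)$, and (3.1) gives $\Lambda\le CR^4$.

**• Step 2.** *A local energy estimate in Cases (B)–(D).* Put $n=\Gamma(R)^{1/\nu}$ and $\ell=n^{-\nu/2}$, so that $\ell^{-1}\le n$. In each case, Lemma 3.3, 1) implies

$$\|\mathcal TI(t)\|_{L^2(D_{2\ell})}\le C\ell^{3/2}n^3,\qquad\text{hence}\qquad\int_{D_{2\ell}}|\mathcal TI(t)|^{4/3}\le C\ell^3n^4.$$

Define the finite number $m\ge0$ by

$$m^4=\sup_{x_0\in\overline\Omega}\ \ell^{-3}\int_0^T\!\!\int_{D_\ell}\Phi^4.$$

By covering, $\|\Phi\|_{L^2(D_s\times(0,T))}\le Cs^{3/2}m$ for $s\ge\ell$. Let $e=\mathcal E\Phi-\bar e(t)$ and $v=\Phi+e$. Lemma 3.3, 2) and Minkowski's inequality give

$$\int_0^T\!\!\int_{D_{2\ell}}(v^2+e^2)\le C\ell^3m^2.$$

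Take a smooth cutoff $\zeta$ which equals $1$ on $B_\ell(x_0)$, is supported in $B_{2\ell}(x_0)$ and satisfies $|\nabla\zeta|\le C/\ell$. The field $M_i\nabla v+M_e\nabla e$ is orthogonal to all gradients. Therefore

$$A(\Phi,\zeta^2\Phi)=\int_\Omega\nabla(\zeta^2v)^{\mathrm T}M_i\nabla v+\int_\Omega\nabla(\zeta^2e)^{\mathrm T}M_e\nabla e\ge-C\ell^{-2}\int_{D_{2\ell}}(v^2+e^2).$$

Now test the system with $(\zeta^2\Phi,\zeta^2W)$. Using (2.1), Young's inequality for the source term and Gronwall's inequality, we arrive at

$$m^4\le C\big(\ell^{-3}+n^4+\ell^{-2}m^2\big).$$

The term $\ell^{-3}$ accounts for the initial values and the constant in (2.1). It follows that $m\le Cn$.

**• Step 3.** *Conclusion.* By (3.4), $\|\widetilde W(t)\|_{L^2(D_\ell)}\le C\ell^{3/2}n^\nu=C\ell^{-1/2}$ for every $x_0$. Choose a partition $\sum\zeta_j^2=1$ on $\overline\Omega$, subordinate to such balls, with $\sum|\nabla\zeta_j|^2\le C\ell^{-2}$. Apply (3.1) with $q=2$ to each $\zeta_j\psi$ and sum. This gives

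$$\int_\Omega|\widetilde W|\psi^2\le2\eta\|\nabla\psi\|^2+C_\eta\ell^{-2}\|\psi\|^2.$$

Since $\ell^{-2}=\Gamma(R)$, the proof is complete. ∎

## 4. Lower bounds.

### a) Statement of the theorem.

**Theorem 4.1. (Exponentially close stimuli with separated states)** *Impose Assumptions 2.1, and in Cases (B)–(D) also Assumptions 2.2. Let $\nu\in\{1,2\}$ and $\Phi_0=W_0=0$. For every sufficiently large $R$, there are $I',I''\in\mathcal U(R)$ with*

$$\|I'-I''\|_{\mathcal U}\le e^{-c\Gamma(R)},\qquad\|\Phi'-\Phi''\|_{L^2(\Omega_T)}\ge c\,\Gamma(R)^{-3/2}.\tag{4.1}$$

Together with Theorem 3.1, this proves (1.5). It also shows that an estimate $\|\Phi'-\Phi''\|_{L^2(\Omega_T)}\le L\|I'-I''\|_{\mathcal U}^\alpha$ on $\mathcal U(R)$, with any fixed $\alpha\in(0,1]$, requires $\log L\ge c\,\alpha\,\Gamma(R)$ for large $R$.

### b) Trajectories with compact support.

Place the origin in $\Omega_{con}$. In Case (D), choose it so that $M_e(0)$ is not a multiple of $M_i(0)$. Fix $B=B_{3r_0}$ with $\overline B\subset\Omega_{con}$, and the shell $\Sigma=\{2r_0<|x|<3r_0\}$.

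In Case (A), let $X=W_0^{1,2}(\Sigma)\cap L^\infty(\Sigma)$, with functions extended by zero. In the other cases, let $X$ consist of the functions in $C^4(\overline\Omega)$ which vanish outside $\Sigma$. Both spaces are Banach algebras.

The first lemma cancels the far field of a source by means of a source in $\Sigma$. It is a regular version of balayage.

**Lemma 4.2.** *There are linear mappings $f\mapsto\mathcal Bf\in X$ and $f\mapsto\mathcal Pf\in V$, defined for $f\in L^2$ supported in $\overline B_{r_0}$, such that $\mathcal Pf$ is supported in $\overline B$ and*

$$\operatorname{div}(M_i\nabla\mathcal Pf)=f+\mathcal Bf\ \text{ in }\Omega,\qquad\|\mathcal Bf\|_X\le C\|f\|_1,\qquad\|\mathcal Pf\|_V\le C\|f\|_{V^*}.\tag{4.2}$$

*In Cases (B)–(D), moreover,*

$$\|\mathcal Pf\|_{W^{j+2,q}}\le C\|f\|_{W^{j,q}}\qquad(j=0,1,2,\quad2\le q<\infty).\tag{4.3}$$

**Proof.** Let $\zeta=\big((|x|-2r_0)_+(3r_0-|x|)_+\big)^{12}$ and $s(x)=\operatorname{dist}(x,\partial\Sigma)$. Consider the space $\mathrm H$ of all $v\in W^{1,2}_{loc}(B)$ with $\operatorname{div}(M_i\nabla v)=0$ and $\|v\|_{\mathrm H}^2=\int\zeta v^2<\infty$. The local boundedness estimate ([Gilbarg/Trudinger 83], Theorem 8.17), applied on $B_{s(x)/2}(x)$, gives

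$$|v(x)|\le Cs(x)^{-15/2}\|v\|_{\mathrm H},\qquad x\in\Sigma.\tag{4.4}$$

By the maximum principle and Caccioppoli's inequality, $\|v\|_{\mathrm H}$ controls the $L^\infty$- and $W^{1,2}$-norms of $v$ on compact subsets of $B$. Thus $\mathrm H$ is a Hilbert space, and there is a unique $v_f\in\mathrm H$ with

$$\int\zeta v_fv=-\int fv\quad\forall\,v\in\mathrm H.$$

It satisfies $\|v_f\|_{\mathrm H}\le C\min(\|f\|_1,\|f\|_{V^*})$.

Put $\mathcal Bf=\zeta v_f$. By (4.4), $|\mathcal Bf|\le Cs^{9/2}\|v_f\|_{\mathrm H}$. Caccioppoli's inequality on a Whitney covering of $\Sigma$ gives $\int_\Sigma|\nabla\mathcal Bf|^2\le C\int_\Sigma s^{22}v_f^2$. For smooth $M_i$, interior estimates give $|\nabla^j\mathcal Bf|\le Cs^{9/2-j}\|v_f\|_{\mathrm H}$ for $j\le4$. In all cases, $\|\mathcal Bf\|_X\le C\|v_f\|_{\mathrm H}$.

Let $\mathcal Pf\in W_0^{1,2}(B)$ solve

$$-\int_B\nabla\psi^{\mathrm T}M_i\nabla\mathcal Pf=\int_B(f+\mathcal Bf)\psi\qquad\forall\,\psi\in W_0^{1,2}(B).$$

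Both sides vanish for $\psi\in\mathrm H\cap W^{1,2}(B)$. Since $W^{1,2}(B)$ is the sum of this space and $W_0^{1,2}(B)$, the identity holds for all $\psi\in V$. The extension of $\mathcal Pf$ by zero therefore satisfies (4.2). Interior regularity in $\Omega$ yields (4.3). ∎

Next we turn a prescribed inner potential into an exact solution. Let $t_1\le T$. Let $\Phi^*$ be a Lipschitz mapping from $[0,t_1]$ into the $C^4$-functions supported in $\overline B_{r_0}$, with $\Phi^*(0)=0$. Define $W^*$ by $\partial_tW^*+G(\Phi^*,W^*)=0$ and $W^*(0)=0$, and put

$$S^*=\partial_t\Phi^*+I_{ion}(\Phi^*,W^*),\qquad[S^*]=\sup_{t\le t_1}\Big\|\int_0^tS^*\,d\tau\Big\|_1.$$

**Lemma 4.3.** *There is $\eta_0>0$ with the following property. If $[S^*]\le\eta_0$, then there are $\Phi^\circ,W^\circ\in C([0,t_1];X)$, of norm at most $C[S^*]$, such that $\Phi=\Phi^*+\Phi^\circ$ and $W=W^*+W^\circ$ form the weak solution starting at rest for the stimulus*

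$$I=-\operatorname{div}(M\nabla\mathcal PS^*)+\operatorname{div}\big(M_e\nabla(\Phi^*+\Phi^\circ)\big).\tag{4.5}$$

*This stimulus has mean zero and support in $\overline B$. For two such inner potentials, the pairs $(\Phi^\circ,W^\circ)$ differ by at most $C[S_1^*-S_2^*]$ in $C([0,t_1];X\times X)$.*

**Proof.** Solve in $X\times X$ the equations

$$\Phi^\circ(t)=\mathcal B\int_0^tS^*\,d\tau-\int_0^tI_{ion}(\Phi^\circ,W^\circ)\,d\tau,\qquad W^\circ(t)=-\int_0^tG(\Phi^\circ,W^\circ)\,d\tau.$$

The nonlinearities vanish at zero and are Lipschitz on the unit ball of $X\times X$. For small $\eta_0$, Picard iteration and Gronwall's inequality give a solution on $[0,t_1]$ and both estimates.

The inner and outer pairs have disjoint supports, so their nonlinearities add. Thus (1.3) holds, and

$$\partial_t\Phi+I_{ion}(\Phi,W)=S^*+\mathcal BS^*=\operatorname{div}(M_i\nabla\mathcal PS^*).$$

Let $\Phi_e$ be $\mathcal PS^*-\Phi$ minus its mean. Then (1.1) holds, and (1.2) becomes (4.5). ∎

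### c) The pointwise size of the stimulus.

In this subsection, the data are smooth. Let $\mathcal K$ be the Fourier multiplier on $\mathbb R^3$ with symbol $\xi^{\mathrm T}M(0)\xi/\xi^{\mathrm T}M_i(0)\xi$. It commutes with derivatives and dilations, and it is bounded on $L^4(\mathbb R^3)$ [Stein 70]. In particular, it maps $W^{1,4}(\mathbb R^3)$ into the bounded continuous functions.

**Lemma 4.4.** *If $f\in C^1$ is supported in $\overline B_\rho$ with $\rho\le r_0$, then*

$$\|\operatorname{div}(M\nabla\mathcal Pf)-\mathcal Kf\|_\infty\le C\eta,\qquad\eta=\rho^{3/4}\sup_x\big(|f|+|x||\nabla f|\big).$$

**Proof.** For $u=\mathcal Pf$, (4.3) gives $\|u\|_{W^{2,4}}\le C\eta$. The function $\operatorname{div}(M_i\nabla(x_ju))$ equals $x_j(f+\mathcal Bf)$ plus terms of order at most one in $u$. Its $W^{1,4}$-norm is at most $C\eta$, so $\|x_ju\|_{W^{3,4}}\le C\eta$.

A smooth matrix function $Z$ with $Z(0)=0$ can be written near $\overline B$ as $\sum x_jZ_j$ with smooth $Z_j$. Hence $\|\operatorname{div}(Z\nabla u)\|_{W^{1,4}}\le C\eta$. Taking $Z=M_i-M_i(0)$ and $Z=M-M(0)$, we obtain

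$$\operatorname{div}(M_i(0)\nabla u)=f+e_1,\qquad\operatorname{div}(M\nabla u)=\mathcal K(f+e_1)+e_2,$$

where $e_1$, $e_2$ have $W^{1,4}(\mathbb R^3)$-norm at most $C\eta$. This proves the claim. ∎

The next lemma produces the logarithmic gain. Its bound involves only the logarithmic slope of a profile, and not its height.

**Lemma 4.5.** *In Case (D), there is a positively 1-homogeneous function $d$, smooth away from the origin, with $c|x|\le d(x)\le|x|$ and the following property. If $\sigma$ is Lipschitz on $[0,\infty)$, compactly supported and constant near $0$, then*

$$\|\mathcal K(\sigma\circ d)\|_\infty\le C\operatorname*{ess\,sup}_{s>0}|s\,\sigma'(s)|.$$

**Proof.** After a linear change of variables, $M_i(0)$ is the identity, and $Z=M(0)$ is not a multiple of it. For Lipschitz $f$ with compact support, differentiation of the Newton potential gives

$$\mathcal Kf(x)=\frac{\operatorname{tr}Z}3f(x)+\mathrm{p.v.}\!\int\frac{H(x'/|x'|)}{|x'|^3}f(x-x')\,dx',\qquad H(\theta)=\frac{\operatorname{tr}Z-3\theta^{\mathrm T}Z\theta}{4\pi}.$$

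The function $H$ is even, has mean zero on the unit sphere $\mathbb S^2$, and does not vanish identically. Let $d(x)$ be a small positive multiple of $|x|e^{\beta H(x/|x|)}$, where $\beta\int_{\mathbb S^2}H^2=\operatorname{tr}Z/3$. Polar coordinates give, for every admissible $\sigma$,

$$\mathcal K(\sigma\circ d)(0)=\sigma(0)\Big(\frac{\operatorname{tr}Z}3-\beta\int_{\mathbb S^2}H^2\Big)=0.\tag{4.6}$$

Assume $|s\sigma'(s)|\le1$, fix $x\ne0$ and put $s_0=d(x)/2$. Split $\sigma\circ d=f_1+f_2$ with $f_1=\sigma(\max(d,s_0))$. Then $\|\nabla f_1\|_4\le C|x|^{-1/4}$. By (4.6) for $f_1$ and Morrey's inequality,

$$|\mathcal Kf_1(x)|\le C|x|^{1/4}\|\nabla\mathcal Kf_1\|_4\le C.$$

Further, $|f_2|\le\log_+(s_0/d)$, so $\|f_2\|_1\le C|x|^3$. Since $d$ is Lipschitz, the support of $f_2$ has distance at least $c|x|$ from $x$. Hence $|\mathcal Kf_2(x)|\le C$. ∎

### d) Proof of the lower bounds.

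**Proof of Theorem 4.1.** Throughout, $n$ is a large real parameter.

**• Step 1.** *The oscillating potential.* Choose a smooth 1-periodic function $g\not\equiv0$ which vanishes near the integers and whose mean values satisfy

$$\langle g^3\rangle=0,\qquad\langle g\rangle<0\ \text{ if }\nu=1,\qquad\langle g\rangle=0\ \text{ if }\nu=2.$$

With a nonzero bump $\beta\ge0$ supported in $(0,1)$, one may take on $[0,1]$ the functions $2\beta(9s)-\beta((9s-1)/8)$ and $\beta(2s)-\beta(2s-1)$, respectively. Define

$$\omega(t)=\varepsilon\kappa\int_0^{\min(t,T/4)}e^{-\varepsilon(t-\tau)}d\tau,\qquad c_0=\tfrac12|\langle g^\nu\rangle|\,\omega(T/2)>0.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$\ell=Kn^{-\nu/2},\qquad\psi(x)=\chi_0(2|x|/\ell).$$

Since $A(\psi,\psi)\le C\ell^{-2}\|\psi\|^2$ with $C$ independent of $K$, we can fix $K\ge1$ such that

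$$A(\psi,\psi)\le\tfrac14c_0n^\nu\|\psi\|^2.\tag{4.7}$$

We use the cutoffs $\chi=\chi_0(\xi)$ and $\widetilde\chi=\chi_0(\xi-1)$, where $\xi$ and a radius $\rho$ are chosen as follows.

- In Cases (A)–(C), $\xi(x)=|x|/\ell$ and $\rho=3\ell$.
- In Case (D), $\xi(x)=40\log(d(x)/\ell)/\log n$ and $\rho=n^{-2\nu/5}$.

Both cutoffs are smooth, $\chi=1$ on $B_\ell$, and $\widetilde\chi=1$ on the support of $\chi$. For large $n$, they are supported in $\overline B_\rho$, and $\rho\le n^{-2\nu/5}$. In Case (D), the support property uses $3/40<\nu/10$.

Let $k=n$ in Case (A) with $\nu=1$, and $k=0$ otherwise. Put

$$N_0=\lfloor n^2T/4\rfloor,\qquad g_0=g\,\mathbb 1_{[0,N_0]},\qquad s(x,t)=n^2t-k(x_1+\rho),\qquad\gamma=g_0(s).$$

The inner potential is

$$\Phi^*=n\,\chi\,\gamma+\widetilde\chi\,h(t)\,\gamma^2,\tag{4.8}$$

where $h=0$ for $\nu=2$, and for $\nu=1$

$$h=\frac{(a+1)b\langle g^2\rangle-\langle g\rangle^2\omega}{3b\langle g^4\rangle}.$$

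It vanishes for $t=0$ and, if $n$ is large, for $t\ge T/3$.

**• Step 2.** *Averaging.* For $|x|\le\rho$, the interval $J_x=\{t:0\le s(x,t)\le N_0\}$ differs from $[0,T/4]$ by a set of measure $O((1+k)n^{-2})$. The function $(g^j-\langle g^j\rangle)\mathbb 1_{[0,N_0]}$ has a primitive bounded independently of $n$. So, for $1\le j\le4$ and Lipschitz $\phi$, integration by parts gives

$$\int_0^t\phi\,\gamma^j\,d\tau=\langle g^j\rangle\int_0^t\phi\,\mathbb 1_{J_x}\,d\tau+O\big(n^{-2}\|\phi\|_{W^{1,\infty}}\big).\tag{4.9}$$

Applying this in the variation of constants formula for $W^*$, we find in both models

$$W^*=-|\langle g^\nu\rangle|\,n^\nu\chi^\nu\omega(t)+O(1).\tag{4.10}$$

For $\nu=1$, it follows that

$$I_{ion}(\Phi^*,W^*)=bn^3\chi^3\gamma^3+n^2\chi^2\big(3bh\gamma^4-(a+1)b\gamma^2+\langle g\rangle\omega\gamma\big)+O(n).$$

For $\nu=2$, it follows that

$$I_{ion}(\Phi^*,W^*)=n^3\chi^3\big(b\gamma^3-\langle g^2\rangle\omega\gamma\big)+O(n^2).$$

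By the choice of $g$ and $h$, the explicit terms vanish when each $\gamma^j$ is replaced by $\langle g^j\rangle$. Since $\Phi^*=O(n)$, (4.9) yields $\int_0^tS^*d\tau=O(n^\nu)$. Consequently,

$$[S^*]\le Cn^\nu\rho^3\le Cn^{-\nu/5}.$$

For large $n$, Lemma 4.3 provides a stimulus $I'$ with the state $(\Phi',W')=(\Phi^*+\Phi^\circ,W^*+W^\circ)$, where $\|\Phi^\circ\|_X+\|W^\circ\|_X\le1$.

**• Step 3.** *The size of $I'$.* We claim that $\|I'\|_{\mathcal U}\le C_1R_n$, with $R_n$ given by

| (A), $\nu=1$ | (A), $\nu=2$ | (B) | (C) | (D) |
|---|---|---|---|---|
| $n^{5/4}$ | $n^{1/2}$ | $n^{3-3\nu/(2p)}$ | $n^3$ | $n^3/\log n$ |

If $k=0$, then $\Phi^*$ and $S^*$ are polynomials of degree at most three in $(\chi,\widetilde\chi)$ without constant term. Their coefficients depend only on $t$ and are $O(n)$ and $O(n^3)$, respectively.

*Case (A).* By (4.2) and (4.5), $\|I'\|_{V^*}\le C(\|S^*\|_{V^*}+\|\nabla\Phi^*\|+1)$. For $\nu=2$, we have $\|S^*\|_{V^*}\le C\|S^*\|_{6/5}\le Cn^3\ell^{5/2}$ and $\|\nabla\Phi^*\|\le Cn\ell^{1/2}$. Both bounds are $O(n^{1/2})$.

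For $\nu=1$, we have $|\nabla\Phi^*|\le Cn^2$. The primitive $g_3(s)=\int_0^sg_0^3$ is bounded independently of $n$, and $\partial_{x_1}s=-n$. Therefore

$$S^*=n^3\big(\chi g_0'(s)+b\chi^3g_0(s)^3\big)+O(n^2)=\partial_{x_1}S_1+S_0,$$

where $S_1=-n^2(\chi g_0(s)+b\chi^3g_3(s))$ and $|S_0|\le Cn^2/\ell$. Both functions are supported in $\overline B_{3\ell}$. Hence

$$\|I'\|_{V^*}\le C\big(\|S_1\|+\|S_0\|_{6/5}+\|\nabla\Phi^*\|+1\big)\le Cn^2\ell^{3/2}\le Cn^{5/4}.$$

*Case (B).* By (4.3) and $n\ell^{-2}\le n^3$, we have $\|I'\|_p\le C(\|S^*\|_p+\|\Phi^*\|_{W^{2,p}}+1)\le Cn^3\ell^{3/p}$.

*Cases (C) and (D).* Lemma 4.4 gives

$$\|I'\|_\infty\le\|\mathcal KS^*\|_\infty+C\big(n^3\rho^{3/4}+\|\nabla\Phi^*\|_{W^{1,\infty}}+1\big).$$

In Case (C), $S^*(\ell\,\cdot,t)$ has $W^{1,4}$-norm $O(n^3)$. Dilation invariance gives $\|\mathcal KS^*\|_\infty\le Cn^3$, and the other terms are $O(n^3)$ as well.

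In Case (D), $S^*(\cdot,t)=\sigma_t\circ d$ with $|s\sigma_t'(s)|\le Cn^3/\log n$, so Lemma 4.5 applies. Further, $\|\nabla\Phi^*\|_{W^{1,\infty}}\le Cn\ell^{-2}/\log n$ and $\rho^{3/4}\le C/\log n$. This proves the claim.

**• Step 4.** *A small perturbation.* Let $0<\delta\le n^{-\nu}$. On $[0,T/2]$, apply Lemma 4.3 to

$$\Phi^*_\delta=\Phi^*+\delta\,\big(1-n^\nu(T/2-t)\big)_+\,\psi.$$

Extend the resulting stimulus by $I'$ on $(T/2,T]$, and call it $I^\delta$.

The modification takes place in $\overline B_\ell$ during a time interval of length $n^{-\nu}$, on which $\Phi^*=0$. There, $W_\delta^*-W^*=O(\delta n^{-\nu})$ and $S_\delta^*-S^*=O(\delta n^\nu)$. Hence $[S_\delta^*-S^*]\le C\delta\ell^3$. The lemma is therefore applicable, and the outer pairs differ by $O(\delta\ell^3)$ in $X\times X$.

In Cases (B)–(D), $W^*$ is independent of $x$ on $B_\ell$, so $|\nabla(S_\delta^*-S^*)|\le C\delta n^\nu/\ell\le C\delta n^3$. Using (4.5) with (4.2) in Case (A), and with (4.3) for $j=1$, $q=4$ otherwise, we get

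$$\|I^\delta-I'\|_{\mathcal U}\le C\delta n^3.\tag{4.11}$$

Let $Y=(y,z)=(\Phi^\delta-\Phi',W^\delta-W')$, with the norm of $L^2\times L^2$, and consider the Dirichlet quotient

$$\Theta(t)=\|Y\|^{-2}\Big(A(y,y)+\int_\Omega W^*y^2\Big).$$

At $t=T/2$, we have $y=\delta\psi+y^\circ$, where $y^\circ$ vanishes outside $\Sigma$ and $\|y^\circ\|_V\le C\delta\ell^3$. Further, $\|z\|=o(\delta\ell^{3/2})$, and $\|\psi\|$ is a fixed multiple of $\ell^{3/2}$. By (4.10), $W^*(T/2)\le-c_0n^\nu$ on $B_\ell$. With (4.7), this gives for large $n$

$$\|Y(T/2)\|=(1+o(1))\,\delta\|\psi\|,\qquad\|z(T/2)\|_3\le C\delta,\qquad\Theta(T/2)\le-\tfrac12c_0n^\nu.\tag{4.12}$$

**• Step 5.** *Growth of the perturbation.* For $t\ge T/2$, we have $\Phi^*=0$ and $|W^*|+|\partial_tW^*|\le Cn^\nu$. The difference solves

$$\partial_tY+\mathcal HY=f,\qquad\mathcal HY=(\mathcal Ay+W^*y,\,0),$$

where $-f=(I_{ion},G)(\Phi^\circ+y,W^\circ+z)-(I_{ion},G)(\Phi^\circ,W^\circ)$. Thus

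$$|f|\le C\big(|y|+|z|+|y|^3+|yz|\big),\qquad|\partial_tz+\varepsilon z|\le C(|y|+y^2).\tag{4.13}$$

The mapping $Y\mapsto f$ is Lipschitz from bounded subsets of $V\times L^3$ into $L^2\times L^3$, uniformly in $t$. Maximal $L^2$-regularity of the self-adjoint operator $\mathcal A$ and the contraction principle give a local solution with $Y\in C(V\times L^3)$ and $\partial_tY,\mathcal Ay\in L^2(L^2)$. It continues as long as its $V\times L^3$-norm stays bounded. By uniqueness, it is the difference of the two weak solutions.

Let $\tau_0\in(0,T/4]$ be a constant to be fixed below. Let $[T/2,t_*)$ be the maximal subinterval of $[T/2,T/2+\tau_0)$ on which this regular solution exists and

$$0<\|Y\|<n^{-\nu},\qquad\Theta<-\tfrac14c_0n^\nu.$$

On this interval, $A(y,y)+\frac14c_0n^\nu\|Y\|^2\le Cn^\nu\|y\|^2$. Hence

$$\|Y\|\le C\|y\|,\qquad\|y\|_V\le Cn^{\nu/2}\|Y\|\le Cn^{-\nu/2}.\tag{4.14}$$

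By (4.12) and (4.13), also $\|z\|_3\le Cn^{-\nu/2}$. It follows that

$$\|f\|\le C\big(\|Y\|+\|y\|_V^3+\|y\|_V\|z\|_3\big)\le C\|Y\|.$$

Since $\mathcal HY-\Theta Y$ is orthogonal to $Y$, differentiation gives

$$\begin{aligned}\|Y\|^2\,\frac{d\Theta}{dt}&=-2\|\mathcal HY-\Theta Y\|^2+2(\mathcal HY-\Theta Y,f)+\int_\Omega\partial_tW^*y^2\\&\le\tfrac12\|f\|^2+Cn^\nu\|y\|^2\le C_2n^\nu\|Y\|^2,\end{aligned}$$

with $C_2$ independent of $\tau_0$. Fix $\tau_0=\min(T/4,c_0/(8C_2))$. Then $-Cn^\nu\le\Theta\le-\frac38c_0n^\nu$ on $[T/2,t_*)$. From $\frac d{dt}\log\|Y\|=-\Theta+O(1)$, we obtain for large $n$

$$\tfrac14c_0n^\nu\le\frac d{dt}\log\|Y\|\le Cn^\nu.\tag{4.15}$$

So the solution continues beyond $t_*$, and the conditions $\|Y\|>0$ and $\Theta<-\frac14c_0n^\nu$ still hold at $t_*$. We conclude that

$$t_*=T/2+\tau_0\qquad\text{or}\qquad\|Y(t_*)\|=n^{-\nu}.\tag{4.16}$$

**• Step 6.** *Conclusion.* Choose $\delta=\exp(-c_0\tau_0n^\nu/8)$ and $I''=I^\delta$. By (4.12) and (4.15), the first alternative in (4.16) would give $\|Y(t_*)\|>n^{-\nu}$ for large $n$, which is impossible. Thus $\|Y(t_*)\|=n^{-\nu}$. Now (4.14) and (4.15) imply

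$$\int_{T/2}^{t_*}\|y\|^2dt\ge c\,n^{-\nu}\big(\|Y(t_*)\|^2-\|Y(T/2)\|^2\big)\ge c\,n^{-3\nu}.$$

Given a large $R$, choose a large $n$ with $2C_1R_n=R$. In every case, $n^\nu$ is then comparable to $\Gamma(R)$. By Step 3, $\|I'\|_{\mathcal U}\le R/2$. By (4.11), $\|I''-I'\|_{\mathcal U}\le e^{-c\Gamma(R)}\le R/2$. Both stimuli belong to $\mathcal U(R)$, and (4.1) follows. ∎

## 5. Consequences for the optimal control problem.

### a) Statement of the theorem.

Let $\hat I\in\mathcal C$ have the state $(\hat\Phi,\hat\Phi_e,\hat W)$. For $r=\frac12(\Phi-\Phi_d)^2$, the adjoint system of [Kunisch/Wagner 13] reads

$$\begin{aligned}-\partial_tP_1+\mathcal AP_1+\partial_\varphi I_{ion}\,P_1+\partial_\varphi G\,P_3&=-(\hat\Phi-\Phi_d),&P_2&=\mathcal EP_1,\\-\partial_tP_3+\partial_wI_{ion}\,P_1+\partial_wG\,P_3&=0,&P_1(T)&=P_3(T)=0,\end{aligned}\tag{5.1}$$

with coefficients evaluated at $(\hat\Phi,\hat W)$. Their expression for the reduced gradient on $\Omega_{con}$ is $\mu\hat I-QP_2$. The state used below is bounded, so (5.1) has a unique weak solution by linear theory.

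**Theorem 5.1. (Large adjoint states and ill-conditioned minimizers)** *Impose Assumptions 2.1 and 2.2, and let $\nu\in\{1,2\}$ and $\Phi_0=W_0=0$. Let $\Gamma$ be the rate of Case (C) or (D), whichever applies. For every sufficiently large $R$, there is $\hat I\in\mathcal C$ with $|\hat I|\le R/2$, a bounded state and the following properties.*

*1) There is a target $\Phi_d$ with $\|\hat\Phi-\Phi_d\|_{L^\infty(0,T;L^2)}\le1$ for which the solution of (5.1) satisfies*

$$\|QP_2\|_{L^1(\Omega_{con}\times(0,T))}\ge e^{c\Gamma(R)}.$$

*2) There are other targets $\Phi_d$, $\Phi_{e,d}$, of norm at most $CR^2$ in $L^\infty(0,T;L^2)$, such that $\hat I$ is the unique global minimizer of (P) with $r=\frac12(\Phi-\Phi_d)^2+\frac12(\Phi_e-\Phi_{e,d})^2$. The quotients*

$$\mathfrak q(I)=\frac{F(I)-F(\hat I)}{\|I-\hat I\|^2_{L^2(\Omega_T)}},\qquad I\in\mathcal C\setminus\{\hat I\},$$

*satisfy $\mu/2\le\inf\mathfrak q\le C$ and $e^{c\Gamma(R)}\le\sup\mathfrak q\le e^{C\Gamma(R)}$.*

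By Part 1), any a-priori bound for the adjoint state which holds at all feasible points must grow at least like $e^{c\Gamma(R)}$. Part 2) determines the order of the logarithm of the condition number $\sup\mathfrak q/\inf\mathfrak q$ at this minimizer.

### b) Proof of the theorem.

**Proof of Theorem 5.1.** Take $\hat I=I'$ and keep the notation of Subsection 4.d).

**• Step 1.** *The adjoint state.* Fix $n$, and let $C_n$ denote constants which may depend on $n$ but not on $\delta$. For small $\delta$, (4.15) and (4.16) give $t_*=T/2+\tau_0$. By Step 4 of the previous proof and (4.13)–(4.15), $\|y\|_V+\|z\|_3\le C_n\delta$ on $[0,t_*]$. On this interval, $Y$ therefore solves the system linearized at $(\hat\Phi,\hat W)$, with source $-\mathcal T(I^\delta-\hat I)$, up to remainders of $L^2$-norm at most $C_n\delta^2$.

Define $\Phi_d$ by $\hat\Phi-\Phi_d=y(t)/\|y(t)\|$ on $[T/2,t_*]$ and $\Phi_d=\hat\Phi$ elsewhere. Then $P_1$, $P_3$ vanish after $t_*$ and are bounded by $C_n$ in $C([0,T];L^2)$. Testing (5.1) with $Y$ and using (2.2), we find

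$$\int_{T/2}^{t_*}\|y\|\,dt\le\Big|\int_0^T\!\!\int_{\Omega_{con}}(I^\delta-\hat I)\,QP_2\Big|+C_n\delta^2.$$

Here $P_2$ was replaced by $QP_2$ because the stimuli have mean zero. By (4.12), (4.14) and (4.15), the left-hand side is at least $\delta e^{cn^\nu}$. Insert (4.11) and take $\delta$ sufficiently small to obtain Part 1).

**• Step 2.** *The minimizer.* By (4.3) and (4.5), $\hat I(t)$ is a compactly supported function with

$$\|\hat I(t)\|_{W^{2,2}}\le C(n^3\ell^{-2}+n\ell^{-4})\le Cn^5\le CR^2.$$

Hence the targets

$$\Phi_d=\hat\Phi-\mu\operatorname{div}(M_i\nabla\hat I),\qquad\Phi_{e,d}=\hat\Phi_e-\mu\operatorname{div}(M\nabla\hat I)$$

have the asserted size. For $I\in\mathcal C$, test the difference of the equations (1.2) with $\hat I$. This gives

$$\mu\int_\Omega\hat I(I-\hat I)=-\int_\Omega(\hat\Phi-\Phi_d)(\Phi-\hat\Phi)-\int_\Omega(\hat\Phi_e-\Phi_{e,d})(\Phi_e-\hat\Phi_e).$$

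All mixed terms in the expansion of the cost therefore cancel, and

$$F(I)-F(\hat I)=\tfrac12\|\Phi-\hat\Phi\|^2_{L^2(\Omega_T)}+\tfrac12\|\Phi_e-\hat\Phi_e\|^2_{L^2(\Omega_T)}+\tfrac\mu2\|I-\hat I\|^2_{L^2(\Omega_T)}.\tag{5.2}$$

Thus $\hat I$ is the unique global minimizer, and $\mathfrak q\ge\mu/2$. The bounds for $\sup\mathfrak q$ follow from (5.2) and Theorems 3.1 and 4.1.

Finally, take a nonzero $J\in\mathcal U(R/2)$ which vanishes for $t<T-\eta$, and let $I=\hat I+J$. The states agree before $T-\eta$, so

$$\|\Phi-\hat\Phi\|_{L^2(\Omega_T)}\le C\eta^{1/2}L(R)\|J\|_{L^2(\Omega_T)}.$$

For smooth data, $\mathcal E=-\mathcal T^*$ and $\mathcal N$ are bounded on $L^2(\Omega)$. Choosing $\eta\le L(R)^{-2}$ and using (2.3) and (5.2), we get $\mathfrak q(I)\le C$. ∎

## References.

1. [Agmon/Douglis/Nirenberg 59] Agmon, S.; Douglis, A.; Nirenberg, L.: *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I.* Comm. Pure Appl. Math. **12** (1959), 623–727
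2. [Bardos/Tartar 73] Bardos, C.; Tartar, L.: *Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines.* Arch. Rational Mech. Anal. **50** (1973), 10–25
3. [Bourgault/Coudière/Pierre 09] Bourgault, Y.; Coudière, Y.; Pierre, C.: *Existence and uniqueness of the solution for the bidomain model used in cardiac electrophysiology.* Nonlinear Anal. Real World Appl. **10** (2009), 458–482
4. [Cerpa et al. 23] Cerpa, E.; Courdurier, M.; Hernández, E.; Medina, L. E.; Paduro, E.: *Approximation and stability results for the parabolic FitzHugh-Nagumo system with combined rapidly oscillating sources.* arXiv:2305.00123
5. [Coron/Guerrero/Rosier 10] Coron, J.-M.; Guerrero, S.; Rosier, L.: *Null controllability of a parabolic system with a cubic coupling term.* SIAM J. Control Optim. **48** (2010), 5629–5653
6. [Davies 89] Davies, E. B.: *Heat Kernels and Spectral Theory.* Cambridge University Press; Cambridge 1989
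7. [Giga/Kajiwara 16] Giga, Y.; Kajiwara, N.: *On a resolvent estimate for bidomain operators and its applications.* arXiv:1610.02120
8. [Gilbarg/Trudinger 83] Gilbarg, D.; Trudinger, N. S.: *Elliptic Partial Differential Equations of Second Order.* Springer; Berlin 1983, 2nd ed.
9. [Kunisch/Wagner 13] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (III): Existence of minimizers and first-order optimality conditions.* ESAIM: M2AN **47** (2013), 1077–1106. Cited according to SFB-Report No. 2011–031, Graz 2011
10. [Kunisch/Wagner 14] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (IV): Corrected proofs of the stability and regularity theorems.* arXiv:1409.6904
11. [Sepulveda/Roth/Wikswo 89] Sepulveda, N. G.; Roth, B. J.; Wikswo, J. P.: *Current injection into a two-dimensional anisotropic bidomain.* Biophys. J. **55** (1989), 987–999
12. [Stein 70] Stein, E. M.: *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press; Princeton 1970
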